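\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ep}{\mathbb{E}_{-}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Sh}{\widehat{\Sigma}}
\newcommand{\Wh}{\widehat{W}}
\newcommand{\wh}{\widehat{w}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Proof of the Transfer Regret Bound for\\ Meta-Learning with Contextual Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

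\begin{document}
\maketitle

\begin{abstract}
An $r$-dimensional representation of $\R^d$, learned on $T$ linear bandit tasks, can be used to solve a new task by greedy least squares. \citet{CLP} bound the regret of this policy over $N$ rounds by $r\sqrt{N}(1\vee\sqrt{d/T})$, up to logarithmic factors. We give a short, self-contained proof of this bound. It covers both of their representation estimators, including the one that does not know $r$, and needs no more training data. All of its uniform deviation bounds come from averaging a scalar exponential inequality over a small ball. We also make the dependence on the number $K$ of arms explicit: our constant is of order $(\log K)^{3/2}$, and we show that order $(\log K)^{1/2}$ is necessary.
\end{abstract}

\section{Introduction}

Suppose that the reward vectors of several linear contextual bandit tasks lie in one unknown $r$-dimensional subspace of $\R^d$. \citet{CLP}, whom we abbreviate to CLP, estimate this subspace by trace-norm regularization from $T$ training tasks of $m$ rounds each. They then play a new $K$-armed task greedily within the estimated subspace. Their main result (Corollary~1) states that, for $m$ large enough and $N\le m$, the regret over $N$ rounds is
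\begin{equation}\label{eq:CLP}
\mathcal{O}\left(r\sqrt N\left(1\vee\sqrt{\frac dT}\vee\sqrt{\frac{\log(2m/\delta_1)}{T}}\vee\log\frac{KN}{\delta_2}\right)\right)
\end{equation}
with probability at least $1-\delta_1-\delta_2$. Their argument uses the matrix Freedman inequality, the Hanson--Wright inequality, Bernstein's inequality for martingales, $\epsilon$-nets and a perturbation bound for spectral projections. It also imports the analysis of the trace-norm estimator from a companion paper \citep{CLPP}.

\paragraph{Contributions.}
We prove the bound (Corollary~\ref{cor:main}) without any of these tools. Three observations shorten the argument. Firstly, the restricted strong convexity condition of CLP is equivalent to a lower bound on the smallest eigenvalue of the arm covariance. A single concentration statement (Lemma~\ref{lem:design}) therefore serves the training tasks and the new task, and it follows from the inequalities of Markov and Jensen. Secondly, the new task is a linear combination of the training tasks, and the same combination of their estimates lies in the learned subspace. This replaces perturbation theory (Theorem~\ref{thm:error}). Thirdly, the estimation error is fixed before the next arms are drawn, so those arms need only be controlled in one direction (Theorem~\ref{thm:regret}). This last step also removes a factor $\sqrt r$ that is present in Theorem~1 of CLP and is not accounted for in their passage to \eqref{eq:CLP}.

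The $\mathcal O$ in \eqref{eq:CLP} hides two quantities that we keep explicit. One is the diversity of the training tasks, which appears in the proof of CLP and is absorbed there into a constant. The other is $K$. We obtain \eqref{eq:CLP} with a constant of order $(\log K)^{3/2}$. With a constant independent of $K$ the statement is false (Appendix~\ref{app:lower}).

\paragraph{Literature Review.}
The i.i.d.\ version of the problem was studied by \citet{TJJ}, \citet{Du} and \citet{BKF}. Other work on bandits with a shared representation, such as \citet{LMV} and \citet{DWZ}, concerns different algorithms. We know of no proof of \eqref{eq:CLP} other than that of CLP.

Each of our ingredients has a precedent. Averaging over a ball is the PAC-Bayesian method, applied to Gram matrices by \citet{AC} and \citet{Oliveira} and to operator norms by \citet{CG}. Our version is closest to that of \citet{Mourtada}, who averages over spherical caps. Lemma~\ref{lem:mgf} uses Gaussian integration as in \citet{HKZ}, and Lemma~\ref{lem:cov} is the argument of \citet{OIZ}, with ties added. The error bound in Lemma~\ref{lem:trace} uses monotonicity of the subdifferential, following \citet{KLT}. Its rank bound is the counting argument used by CLP and, for the Lasso, by \citet{BRT}. Writing the new task as a combination of the old ones is also the starting point of \citet{CDJ}. What we add is their assembly into a short proof for adaptively chosen arms.

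\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_\op$, $\|\cdot\|_\F$, $\|\cdot\|_*$ for the operator, Frobenius and trace norms. The $r$-th largest singular value is $\sigma_r(\cdot)$. Throughout, $K\ge2$, $d>r\geq 1$ and
\[
\Lambda=\log(2K)>1 .
\]
The letter $C$ denotes constants that depend only on the parameters $L,\nu,\omega,\sigma,\kappa$ introduced below.

\section{Problem Setting}

We use the model of CLP and spell out the conventions that it leaves implicit.

\subsection{Linear Contextual Bandits}

In each round of a task with vector $w\in\R^d$, the learner sees a set of $K$ distinct arms $X_1,\dots,X_K\in\R^d$, plays one of them, $x$, and observes $y=\langle x,w\rangle+\eta$. The rounds of all tasks are listed in a fixed chronological order, with simultaneous rounds ordered by task. We write $\Ep$ for the expectation given everything that precedes the current round.

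\begin{assumption}[Arms]\label{ass:arms}
The tuple $(X_1,\dots,X_K)$ is independent of the past and has a fixed law $p$. For all $k$ and $\theta\in\R^d$, we have $\E e^{\langle\theta,X_k\rangle}\le e^{\|\theta\|^2/2}$.
\end{assumption}

The centered subGaussian arms of CLP satisfy this once the arms are divided, and the task vectors multiplied, by a constant. Different arms may be dependent.

\begin{assumption}[Symmetry and balance]\label{ass:balance}
There are $\nu,\omega\ge1$ with the following properties. For every Borel set $A$, we have $p(-A)\le\nu\,p(A)$. For every $\theta\in\R^d$, every permutation $(a_1,\dots,a_K)$ and every $i$,
\[
\E\big[X_{a_i}X_{a_i}^\top\mathbf 1_O\big]\preceq\omega\,\E\big[(X_{a_1}X_{a_1}^\top+X_{a_K}X_{a_K}^\top)\mathbf 1_O\big],
\qquad O=\{\langle\theta,X_{a_1}\rangle<\dots<\langle\theta,X_{a_K}\rangle\}.
\]
\end{assumption}

\begin{assumption}[Noise]\label{ass:noise}
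There is $\sigma>0$ such that, given the past, the current arms and the learner's choice, the conditional mean of $e^{a\eta}$ is at most $e^{a^2\sigma^2/2}$ for all $a\in\R$.
\end{assumption}

We often use the following consequence of the tower property and Markov's inequality. Let $i$ range over a fixed set of rounds, and let $Y_i$ be determined by the end of round $i$. Then
\begin{equation}\label{eq:product}
\Ep e^{Y_i}\le1\ \text{ for all } i
\quad\Longrightarrow\quad
\E e^{\sum_iY_i}\le1\ \text{ and }\ \mathbb P\Big(\sum_iY_i>z\Big)\le e^{-z}.
\end{equation}

\subsection{The Meta-Learning Problem}

The training tasks form a matrix $W=[w_1,\dots,w_T]\in\R^{d\times T}$ of rank $r$. Task $t$ produces the data $(x_{t,i},y_{t,i})_{i\le m}$. The new task has a vector $w$ in the range of $W$, with $\|w\|\le L$. It produces the data $(x_n,y_n)_{n\le N}$, and its \emph{transfer regret} is
\[
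R=\sum_{n=1}^N\langle x_n^*-x_n,w\rangle ,
\]
where $x_n^*$ is a best arm of round $n$.

A play is \emph{greedy} if it maximizes $\langle\theta,X_k\rangle$ for some $\theta$ determined by the past. Ties go to the lexicographically largest arm. We take each training play to be greedy or uniformly random. This includes the policy of \citet{CLPP}, whose guarantee CLP invoke for the training phase.

\section{The Greedy Policy}

Let $\V\subseteq\R^d$ be a subspace computed from the training data. On the new task, the policy plays uniformly at random in round $1$. After round $n$ it computes
\begin{equation}\label{eq:ols}
\wh_n\in\argmin_{v\in\V}\sum_{i=1}^n\big(y_i-\langle x_i,v\rangle\big)^2 ,
\end{equation}
and in round $n+1$ it plays greedily with $\theta=\wh_n$.

\subsection{From Estimation Error to Transfer Regret}

The next lemma is the only tail bound on the arms that we need.

\begin{lemma}\label{lem:mgf}
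Under Assumption~\ref{ass:arms}, every orthogonal projection $P$ of rank $q$ that is determined by the past satisfies
$\Ep\max_k e^{\|PX_k\|^2/4}\le2^qK$.
\end{lemma}

\begin{proof}
Let $g$ be an independent standard Gaussian vector. Then
$\Ep e^{\|PX_k\|^2/4}=\Ep e^{\langle Pg,X_k\rangle/\sqrt2}\le\Ep e^{\|Pg\|^2/4}=2^{q/2}$. Sum over $k$.
\end{proof}

\begin{theorem}\label{thm:regret}
Let $\gamma_1=L$, let $\gamma_n=\min\{L,\|\wh_{n-1}-w\|\}$ for $n\ge2$, and put $\Gamma=\sum_{n\le N}\gamma_n$. Under Assumption~\ref{ass:arms}, with probability at least $1-\delta$,
\[
R\le4\sqrt{\Lambda\Gamma^2+L\Gamma\log(1/\delta)}\le4\sqrt\Lambda\,\Gamma+4L\sqrt{N\log(1/\delta)} .
\]
\end{theorem}

\begin{proof}
The regret of round $n$ is $\langle x_n^*-x_n,w\rangle$. For $n\ge2$ the play is greedy, so this is also at most $\langle x_n^*-x_n,w-\wh_{n-1}\rangle$. Let $u_n$ be a unit vector parallel to the shorter of $w$ and $w-\wh_{n-1}$ (to $w$ if $n=1$). The regret of the round is then at most $2\gamma_n\xi_n$, where $\xi_n=\max_k|\langle X_k,u_n\rangle|$.

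Both $u_n$ and $\gamma_n$ are determined by the past. Lemma~\ref{lem:mgf} gives $\Ep e^{\xi_n^2/4-\Lambda}\le1$. By Jensen's inequality, this remains true when the exponent is multiplied by $\gamma_n/L\le1$. So \eqref{eq:product} gives $\sum_n\gamma_n\xi_n^2\le4\Lambda\Gamma+4L\log(1/\delta)$ with probability at least $1-\delta$. By Cauchy--Schwarz, $R\le2(\Gamma\sum_n\gamma_n\xi_n^2)^{1/2}$, which proves the first inequality. The second follows from $\Gamma\le LN$.
\end{proof}

\section{Estimating the Representation}

The trace-norm estimator is
\begin{equation}\label{eq:What}
\Wh\in\argmin_{A=[a_1,\dots,a_T]}\ \frac1{2m}\sum_{t=1}^T\sum_{i=1}^m\big(y_{t,i}-\langle x_{t,i},a_t\rangle\big)^2+\lambda\|A\|_* .
\end{equation}
Other normalizations of the loss only rescale $\lambda$. CLP make two choices of $\V$. The first, $\widehat\V$, is the range of $\Wh$ and does not use $r$. The second, $\overline\V$, is an $r$-dimensional space containing the range of $\overline W$, the singular value decomposition of $\Wh$ truncated at rank $r$.

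Let the columns of $U\in\R^{d\times r}$ and $V\in\R^{T\times r}$ be the left and right singular vectors of $W$, and put $\Pi(\Delta)=(I-UU^\top)\Delta(I-VV^\top)$. Let $\Sigma=\frac1K\sum_k\E X_kX_k^\top$. The results of CLP rest on the following restricted strong convexity condition.

\begin{definition}[RSC]
RSC holds with constant $\kappa>0$ if $\tr(\Delta^\top\Sigma\Delta)\ge2\kappa\|\Delta\|_\F^2$ for all $\Delta\in\R^{d\times T}$ such that $\|\Pi(\Delta)\|_*\le3\|\Delta-\Pi(\Delta)\|_*$.
\end{definition}

If $v$ is a column of $V$, then $\Pi(uv^\top)=0$ for \emph{every} $u\in\R^d$. Hence RSC is equivalent to
\[
\Sigma\succeq2\kappa I .
\]
In particular, it does not allow a singular covariance. From now on, Assumptions~\ref{ass:arms}--\ref{ass:noise} and RSC are in force. We put $\mu=\kappa/(\nu\omega)$. Assumption~\ref{ass:arms} gives $\Sigma\preceq I$, so $\mu\le1$.

\begin{lemma}\label{lem:cov}
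A greedy or uniformly random play $x$ satisfies $\Ep xx^\top\succeq\mu I$.
\end{lemma}

\begin{proof}
For a random play, $\Ep xx^\top=\Sigma$. For a greedy play, order the arms by $\langle\theta,\cdot\rangle$ and then lexicographically. Then $x$ is the largest arm; let $x'$ be the smallest. The matrix inequality of Assumption~\ref{ass:balance} holds for the $K!$ events describing this order: apply it to $\theta+(s,s^2,\dots,s^d)$ and let $s\downarrow0$, using dominated convergence. Summing over these events and averaging over $i$ gives $\Sigma\preceq\omega\,\Ep[xx^\top+x'x'^\top]$. Negating all arms reverses the order, so $\Ep x'x'^\top\preceq\nu\,\Ep xx^\top$. Thus $2\kappa I\preceq2\nu\omega\,\Ep xx^\top$.
\end{proof}

We now state the concentration lemma. Its one-page proof is in Appendix~\ref{app:design}.

\begin{lemma}\label{lem:design}
Consider $J$ tasks, each with $n$ greedy or uniformly random plays. Let $P$ be the orthogonal projection onto a fixed subspace $S$ of dimension $q\ge1$. Define
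\[
\Sh_t=\frac1n\sum_{i=1}^n(Px_{t,i})(Px_{t,i})^\top,\qquad
g_t=\frac1n\sum_{i=1}^n\eta_{t,i}Px_{t,i},\qquad G=[g_1,\dots,g_J].
\]
Let $z=\log(4J/\delta)$, and suppose that $n\ge C\Lambda(q+\Lambda+z)$ for a large enough $C$. Then, with probability at least $1-\delta$,
\[
\frac\mu{32}I\preceq\Sh_t\preceq17\Lambda I\ \text{ on $S$, for all $t$},
\qquad\text{and}\qquad
\|G\|_\op\le40\sigma\sqrt{\frac{\Lambda(q+J+z)}{n}} .
\]
\end{lemma}

On such an event, both the error and the rank of $\Wh$ follow from the optimality condition of \eqref{eq:What}.

\begin{lemma}\label{lem:trace}
Form $\Sh_t$ and $G$ from the training data, with $S=\R^d$. Suppose that $aI\preceq\Sh_t\preceq bI$ for all $t$ and that $\|G\|_\op\le\lambda/2$, where $a,\lambda>0$. Then
\[
\|\Wh-W\|_\F\le\frac{2\lambda\sqrt r}{a}\qquad\text{and}\qquad\rank(\Wh)\le\frac{16\,b\,r}{a}.
\]
\end{lemma}

\begin{proof}
Recall that $\partial\|W\|_*=\{UV^\top+\Pi(E):\|E\|_\op\le1\}$, and likewise for any matrix with its own singular vectors \citep{Watson}. Let $\Delta=\Wh-W$ have columns $\Delta_t$, and let $H$ have columns $\Sh_t\Delta_t$. Optimality means that
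\[
H=G-\lambda Z\qquad\text{for some }Z\in\partial\|\Wh\|_* .
\]
Put $Z_0=UV^\top+\Pi(G)/\lambda\in\partial\|W\|_*$. Then
\[
G-\lambda Z_0=UU^\top G+(I-UU^\top)GVV^\top-\lambda UV^\top .
\]
The three terms have rank at most $r$, and operator norms at most $\lambda/2$, $\lambda/2$ and $\lambda$. Hence $\|G-\lambda Z_0\|_\F\le2\lambda\sqrt r$. Convexity gives $\langle Z-Z_0,\Delta\rangle\ge0$, so
\[
a\|\Delta\|_\F^2\le\langle H,\Delta\rangle\le\langle G-\lambda Z_0,\Delta\rangle\le2\lambda\sqrt r\,\|\Delta\|_\F .
\]
This proves the first claim, and also $\langle H,\Delta\rangle\le4\lambda^2r/a$.

Each of the $\rank(\Wh)$ singular pairs $(u,v)$ of $\Wh$ has $u^\top Zv=1$, and hence $|u^\top Hv|\ge\lambda/2$. The matrices $uv^\top$ are orthonormal, so
\[
\rank(\Wh)\,\lambda^2/4\le\|H\|_\F^2\le b\,\langle H,\Delta\rangle\le4b\lambda^2r/a .\qedhere
\]
\end{proof}

\subsection{The Estimation Error on the New Task}

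\begin{theorem}\label{thm:error}
Let $\varepsilon$ be the distance from $w$ to $\V$, and let $N_0=C\Lambda(\dim\V+\Lambda+\log(N/\delta))$ for a large enough $C$. Given the training phase, with probability at least $1-\delta$,
\begin{equation}\label{eq:error}
\|\wh_n-w\|\le C\Big(\sqrt\Lambda\,\varepsilon+\sqrt{N_0/n}\Big)\qquad\text{for all }N_0\le n\le N .
\end{equation}
Moreover, if $\V$ is $\widehat\V$ or $\overline\V$, then
\begin{equation}\label{eq:bias}
\varepsilon\le2\|w\|\,\|\Wh-W\|_\op/\sigma_r(W).
\end{equation}
\end{theorem}

\begin{proof}
Let $S=\V+\R w$, which we may assume is nonzero. For each $n\in[N_0,N]$, apply Lemma~\ref{lem:design} to the new task with $J=1$ and confidence $\delta/N$. Work on the intersection of these events, and fix $n$. Then $G$ is a vector with $\|G\|\le C\sqrt{N_0/n}$.

For $e\in S$, the loss in \eqref{eq:ols} at $w+e$ equals $n(e^\top\Sh e-2\langle G,e\rangle)$ plus a term that does not depend on $e$. Take $e=\wh_n-w$ and compare with the point of $\V$ nearest to $w$. This gives
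\[
\frac\mu{32}\|e\|^2-2\|G\|\,\|e\|\le17\Lambda\varepsilon^2+2\|G\|\varepsilon .
\]
Hence $\|e\|\le C(\sqrt\Lambda\,\varepsilon+\|G\|)$, which is \eqref{eq:error}.

For \eqref{eq:bias}, write $w=Wc$ with $\|c\|\le\|w\|/\sigma_r(W)$. The point $\Wh c\in\widehat\V$ is within $\|\Wh-W\|_\op\|c\|$ of $w$. The point $\overline Wc\in\overline\V$ is within twice that distance, because $\|\overline W-\Wh\|_\op\le\|W-\Wh\|_\op$ by the optimality of the truncated decomposition.
\end{proof}

\subsection{The Transfer Regret Bound}

Following \citet{BKF}, we measure the diversity of the training tasks by
\[
\tau=r\,\sigma_r(W)^2/T .
\]
It is of order one when the $w_t$ have norms of order one and the nonzero singular values of $W$ are comparable.

\begin{corollary}\label{cor:main}
Let Assumptions~\ref{ass:arms}--\ref{ass:noise} and RSC hold, and let $\delta_1,\delta_2\in(0,1)$. Put $\ell=\log(dTKm/\delta_1)$. Suppose that, for a large enough $C$,
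\[
m\ge C\big((d+T)\vee\ell\big)\,\ell,
\qquad\text{and take}\qquad
\lambda=80\sigma\sqrt{\frac{\Lambda\,(d+T+\log(4T/\delta_1))}{m}} .
\]
Run the greedy policy with $\widehat\V$ or $\overline\V$. Then for every $N\ge1$, with probability at least $1-\delta_1-\delta_2$,
\begin{equation}\label{eq:main}
R\le C(\log2K)^{3/2}\left(\frac{rN}{\sqrt{\tau m}}\sqrt{1+\frac{d+\log(1/\delta_1)}{T}}+\sqrt{N\Big(r+\log\frac N{\delta_2}\Big)}\right).
\end{equation}
In particular, if $N\le m$, then \eqref{eq:CLP} holds with the constant $C(\log2K)^{3/2}(1\vee\tau^{-1/2})$.
\end{corollary}

\paragraph{Result Discussion.}
The condition on $m$ is that of CLP, and its constant has no additional dependence on $K$. Their lower bound on $N$ is not needed. A quantity such as $\tau$ must appear, since training tasks with vanishing vectors say nothing about the subspace.

Two of the three factors $\sqrt\Lambda$ in \eqref{eq:main} arise because the best of $K$ arms can have a second moment of order $\log K$ in the chosen direction \citep[see also][]{SWB}. CLP treat the played arm as if it had the law of a fixed arm, for instance in their Lemma~3. If one assumes that played arms obey the tail bound of a fixed arm, the proof of our Lemma~\ref{lem:design} goes through with a constant in place of $\Lambda$. Then $\lambda$ is free of $K$, and the prefactor in \eqref{eq:main} becomes $\sqrt{\log 2K}$, a factor already present in their Theorem~1.

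\begin{proof}
Apply Lemma~\ref{lem:design} to the training tasks, with $S=\R^d$, $J=T$, $n=m$ and $\delta=\delta_1$. Its hypothesis holds because $\Lambda\le\ell$ and $z\le\ell$. With probability at least $1-\delta_1$, Lemma~\ref{lem:trace} therefore applies with $a=\mu/32$ and $b=17\Lambda$. Together with \eqref{eq:bias}, it gives, for either choice of $\V$,
\[
\dim\V\le C\Lambda r\qquad\text{and}\qquad\varepsilon\le\frac{C\lambda\sqrt r}{\sigma_r(W)}=\frac{Cr\lambda}{\sqrt{\tau T}} .
\]
Now apply Theorems~\ref{thm:regret} and~\ref{thm:error}, each with $\delta=\delta_2/2$. We have $N_0\le C\Lambda^2(r+\log(N/\delta_2))$. For $1\le n<N$,
\[
\gamma_{n+1}\le C\big(\sqrt\Lambda\,\varepsilon+\sqrt{N_0/n}\big).
\]
This follows from \eqref{eq:error} if $n\ge N_0$, and from $\gamma_{n+1}\le L$ otherwise. Summing gives $\Gamma\le C(N\sqrt\Lambda\,\varepsilon+\sqrt{NN_0})$, so $R\le C(\Lambda N\varepsilon+\sqrt{\Lambda NN_0})$. Substituting the bounds on $\varepsilon$ and $N_0$, and using $\log(4T)\le2T$, yields \eqref{eq:main}.
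\end{proof}

\section{Conclusions}

The transfer regret bound of CLP follows from one exponential moment of the arms, one averaging argument, and the optimality of two least squares estimators. The same proof covers known and unknown rank. The best exponent of $\log K$ in the constant of \eqref{eq:CLP} lies between $1/2$ and $3/2$, and we have not determined it.

\appendix
\bigskip
\begin{center}{\LARGE\bf Appendix}\end{center}

\noindent Appendix~\ref{app:design} proves Lemma~\ref{lem:design}, which completes the proof of Corollary~\ref{cor:main}. Appendix~\ref{app:lower} is not part of that proof. It shows that the constant in \eqref{eq:CLP} must depend on $K$.

\section{Proof of Lemma~\ref{lem:design}}\label{app:design}

\begin{lemma}[Averaging]\label{lem:avg}
Let $F$ be a random continuous function on $\R^q$ with $\E e^{F(\theta)}\le1$ whenever $\frac12\le\|\theta\|\le\frac32$. Let $\beta\ge2q$. With probability at least $1-e^{-z}$, the mean of $F$ over every ball of radius $q/\beta$ centered at a unit vector is at most $\beta+z$.
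\end{lemma}

\begin{proof}
All these balls lie in the shell $A=\{\theta:|\|\theta\|-1|\le q/\beta\}$, whose volume is at most $(1+\beta/q)^q\le e^\beta$ times that of one ball. By Markov's inequality, the mean of $e^F$ over $A$ is at most $e^z$ with probability at least $1-e^{-z}$. Its mean over each ball is then at most $e^{\beta+z}$. Apply Jensen's inequality.
\end{proof}

A uniform point $\theta$ of such a ball, with center $u$, has mean $u$ and covariance $cI$, where $c\le(q/\beta)^2/q\le1/\beta$. So for $Q\succeq0$,
\begin{equation}\label{eq:mean}
u^\top Qu\ \le\ \text{mean of }\theta^\top Q\theta\ \le\ u^\top Qu+\tr(Q)/\beta .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
Identify $S$ with $\R^q$. Put $M=4\log(16K/\mu)\le C\Lambda$ and $\beta=256(q+\Lambda)/\mu$. By hypothesis, we may assume that $n\ge16M(\beta+z)/\mu$.

\medskip\noindent\emph{One round.}
Fix $\theta\in S$ with $\frac12\le\|\theta\|\le\frac32$, and let $Y=\langle x,\theta\rangle^2/\|\theta\|^2$ for a played arm $x$. Lemmas~\ref{lem:mgf} and~\ref{lem:cov} give $\Ep e^{Y/4}\le2K$ and $\Ep Y\ge\mu$. Thus $\Ep(Y-M)_+\le4\,\Ep e^{(Y-M)/4}\le\mu/2$, and so $\Ep\min(Y,M)\ge\mu/2$. Since $e^{-y}\le1-\frac12\min(y,1)$ for $y\ge0$, we get $\Ep e^{-Y/M}\le e^{-\mu/(4M)}$.

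We have $\frac14\langle x,\theta\rangle^2\le Y\le4\langle x,\theta\rangle^2$. By \eqref{eq:product}, for each task $t$, the two functions
\[
F_+(\theta)=\frac n{16}\,\theta^\top\Sh_t\theta-n\Lambda
\qquad\text{and}\qquad
F_-(\theta)=\frac{n\mu}{4M}-\frac{4n}M\,\theta^\top\Sh_t\theta
\]
therefore satisfy the hypothesis of Lemma~\ref{lem:avg}.

\medskip\noindent\emph{The eigenvalues.}
By Lemma~\ref{lem:mgf} and \eqref{eq:product}, with probability at least $1-e^{-z}$,
\[
\tr\Sh_t\le4\log(2^qK)+4z/n\le4(q+\Lambda)=\mu\beta/64 .
\]
Apply Lemma~\ref{lem:avg} and \eqref{eq:mean} to $F_+$ and $F_-$. For all unit vectors $u$, we obtain
\[
u^\top\Sh_tu\le16\Lambda+\frac{16(\beta+z)}n\le17\Lambda,
\qquad
u^\top\Sh_tu\ge\frac\mu{16}-\frac{M(\beta+z)}{4n}-\frac{\tr\Sh_t}\beta\ge\frac\mu{32}.
\]

\medskip\noindent\emph{The noise.}
Put $s=q+J+z$ and $a=\sqrt{s/(n\Lambda\sigma^2)}$. For $(\theta,\phi)\in\R^q\times\R^J$, let $h_{t,i}=a\phi_t\langle\theta,x_{t,i}\rangle$ and
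\[
F(\theta,\phi)=\sum_{t,i}\Big(\eta_{t,i}h_{t,i}-\frac{\sigma^2h_{t,i}^2}2\Big)
=na\,\theta^\top G\phi-\frac{s}{2\Lambda}\sum_t\phi_t^2\,\theta^\top\Sh_t\theta .
\]
Assumption~\ref{ass:noise} and \eqref{eq:product} give $\E e^{F(\theta,\phi)}\le1$. Apply Lemma~\ref{lem:avg} in $\R^{q+J}$, with $2(q+J)$ in place of $\beta$. Consider the ball of radius $\frac12$ centered at $(u,v)/\sqrt2$, where $(u,v)$ is a top singular pair of $G$. The coordinates of a uniform point of the ball are uncorrelated, so the mean of $\theta^\top G\phi$ is $\|G\|_\op/2$. On the ball, $\|\theta\|^2\|\phi\|^2\le(9/8)^2\le2$. When $\Sh_t\preceq17\Lambda I$ for all $t$, the subtracted term is therefore at most $17s$. Hence
\[
\tfrac12na\|G\|_\op-17s\le2s,\qquad\text{that is,}\qquad\|G\|_\op\le38\sigma\sqrt{\Lambda s/n}.
\]
We have excluded $3J+1$ events, each of probability at most $e^{-z}=\delta/(4J)$.
\end{proof}

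\section{The Dependence on the Number of Arms}\label{app:lower}

We use the standard hypercube argument \citep[Chapter~24]{LS}. A factor $\sqrt{\log K}$ is known to be necessary for general arm sets \citep{LWZ}. We check that it remains necessary under the present assumptions.

\begin{proposition}
There is an absolute constant $c>0$ with the following property. Let $r=T=1$, $d=K+1$ and $N=m=K^2$. For every training policy and every rule for choosing $\V$, there is an instance with Gaussian arms, $\Sigma=I$, $\nu=\omega=\sigma=1$, $L=2$ and $\tau\ge1$ on which the greedy policy has $R\ge c\sqrt{dN\log K}$ with probability at least $c$.
\end{proposition}

For $\delta_1=\delta_2=c/3$ and large $K$, these instances meet all the conditions of CLP, while the expression inside \eqref{eq:CLP} equals $\sqrt{dN}$.

\begin{proof}
Let $X_k=(g,H_k)$, where $g\sim N(0,1)$ and $H_1,\dots,H_K\sim N(0,I_K)$ are independent. Give both tasks the vector $(1,\alpha u)$, where $\alpha=1/(8\sqrt K)$ and $u$ is uniform on $\{\pm K^{-1/2}\}^K$.

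The law of the arms is symmetric, so $\nu=1$. A nonempty event $O$ in Assumption~\ref{ass:balance} is an ordering of the scores $s_k=\langle v,H_k\rangle$ for some unit vector $v$. Given the scores, $X_kX_k^\top$ has mean $\mathrm{diag}(1,\,I-vv^\top+s_k^2vv^\top)$. On $O$ we have $s_{a_i}^2\le s_{a_1}^2+s_{a_K}^2$, so $\omega=1$.

Let $h_n$ consist of the last $K$ coordinates of the $n$-th of the $2K^2$ played arms. By the chain rule, the Kullback--Leibler divergence between the law of the history under $u$ and its law with $u_j$ flipped is $\frac{2\alpha^2}K\sum_n\E_uh_{n,j}^2$. Lemma~\ref{lem:mgf} and Jensen's inequality give $\E\max_k\|H_k\|^2\le8K$. The average of the divergence over $j$ is thus at most $32\alpha^2K=\frac12$. By Pinsker's inequality, the average total variation distance is at most $\frac12$. So for any unit vector $v$ computed from the history, the fraction $f$ of indices with $u_jv_j\le0$ has $\E f\ge\frac14$. Since $\langle u,v\rangle\le\sqrt{1-f}\le1-f/2$, we get $\E\langle u,v\rangle\le\frac78$.

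In each round $n\ge2$ of the new task, the policy maximizes $\langle v,H_k\rangle$ for such a $v$. (If all arms tie, $v$ is the first basis vector.) Given $u$ and the past, the expected regret of the round is $\alpha(1-\langle u,v\rangle)\,\E\max_kH_{k,1}$, and $\E\max_kH_{k,1}$ is of order $\sqrt{\log K}$. Hence some $u$ has $\E_uR\ge c'\alpha N\sqrt{\log K}$, for an absolute constant $c'>0$. Also $\E_uR^2\le4\alpha^2N^2\,\E\max_k\langle u,H_k\rangle^2\le16\alpha^2N^2\Lambda$. Since $\alpha N=\sqrt{KN}/8$, the Paley--Zygmund inequality finishes the proof.
\end{proof}

\end{document}
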